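\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\weak}{\rightharpoonup}
\DeclareMathOperator{\diag}{diag}

\title{A characterization of the networks that carry\\ an unconditionally convergent resolvent splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all communication networks on which $n$ agents can find a zero of a sum of maximally monotone operators by a stationary resolvent splitting that converges from every initial state. Channels may be directed, may have several receivers, and may carry a fraction of a vector. Each agent must obtain the solution, using finite memory, fixed linear operations and its own resolvents. For point-to-point channels carrying one vector per iteration, such a method exists if and only if there is a spanning tree, with directions ignored, such that every proper set of agents has at least as many outgoing channels as the tree has components in that set. The condition is necessary already for computing a mean with bounded iterates. Whenever it holds, we construct a frugal method with one communication round per iteration, memory linear in the size of the network, and an $o(1/k)$ rate for the squared fixed-point residual. In this model, the least traffic per iteration is $2(n-1)$ vectors sent point to point, or $n-1+\gamma_w(G)$ whole-vector broadcasts on a graph $G$ with weakly connected domination number $\gamma_w(G)$. Both minima are attained together with minimal lifting.
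\end{abstract}

\section{Introduction}

\subsection{Frugal splitting and its communication cost}
Let $A_1,\dots,A_n$, $n\ge2$, be maximally monotone operators on a real Hilbert space $\cH$, and consider the problem
\begin{equation}\label{p}
\text{find } x^\star\in\cH \text{ such that } 0\in\sum_{i=1}^n A_ix^\star .
\end{equation}
Ryu \cite{Ryu} proposed to study the fixed-point iterations for \eqref{p} that are built from resolvents and linear operations. Such a method is \emph{frugal} if it evaluates each resolvent once per iteration, and \emph{unconditionally convergent} if it converges for every solvable instance and every starting point. The memory that a frugal method needs is known exactly: the minimal lifting is $n-1$ \cite{Ryu,MT}.

When each $A_i$ belongs to a different agent, communication matters as well. Many schemes have been fitted to a given graph \cite{MT,Tam,BCN,BB}. Xue and Zhang \cite{XZ} recently constructed one over an arbitrary rooted tree, for a problem that also contains cocoercive terms, linear compositions and parallel sums. They choose trees because $n-1$ equalities are the fewest that express consensus. For \eqref{p}, their method sends one vector in each direction along each edge. Trees also appear in \cite{CT}, where communication is minimized among consensus-ADMM designs.

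These arguments concern particular families of methods. They leave open whether a different method could communicate less, and what is possible when links work in one direction only. The classical bound of $2n-2$ messages for one-way gossiping \cite{HS} does not answer these questions. It assumes that everything is exchanged in one execution, whereas an iteration has memory and can spread information over many steps. Indeed, if the initial state may be prescribed, a directed ring computes a mean with $n$ messages per iteration.

Decentralized optimization offers evidence that arbitrary initialization has a price. P-EXTRA and NIDS \cite{SLWY,LSY} use one broadcast per agent, and push--pull methods \cite{PSXN} work on directed graphs, but all of them rely on an invariant set by the initial state. The estimator of \cite{FYL} avoids this by transmitting a second variable. The methods of \cite{RFL} avoid it by giving up internal stability, which is identified there as a trade-off for methods that apply the graph Laplacian once. Table~\ref{tab} gives a summary. In this work we determine exactly which networks carry an unconditionally convergent splitting.

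\begin{table}[h]
\centering\small
\caption{Distributed methods and the networks on which they run.}\label{tab}
\begin{tabular}{|l||l|l|c|c|}
\hline
scheme & network & problem & any start & bounded state\\
\hline\hline
tree schemes \cite{XZ,BCN} & bidirected tree & monotone & yes & yes\\
\cite{SLWY,LSY} & undirected & convex & no & yes\\
push--pull \cite{PSXN} & directed & smooth, str.\ convex & no & yes\\
self-healing \cite{RFL} & balanced & smooth, str.\ convex & yes & no\\
\hline
scheme \eqref{scheme} & any satisfying \eqref{tree} & monotone & yes & yes\\
\hline
\end{tabular}
\end{table}

\subsection{Contributions}
The main result is Theorem~\ref{t_main}. It concerns methods that repeat a fixed program of linear operations, resolvents and transmissions, and that deliver the solution to every agent.
\begin{itemize}
\item \emph{Characterization.} One combinatorial condition, the tree condition \eqref{tree}, is necessary and sufficient for an unconditionally convergent method to exist on a directed network, possibly with multicast channels.
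\item \emph{Lower bound.} Necessity allows any finite lifting, any number of resolvent evaluations and communication rounds, and any linear coding of the messages.
\item \emph{Construction.} Sufficiency is proved by a frugal method with one communication round per iteration and linear total memory. It requires no strong monotonicity or smoothness.
\end{itemize}

Section~\ref{s_app} draws the following consequences for this class of methods.

(i) \emph{Optimality of trees.} At least $2(n-1)$ vectors must be sent point to point in each iteration. If each undirected link carries one vector, a method exists exactly when there are two edge-disjoint spanning trees.

(ii) \emph{Broadcasts.} The least number of whole-vector broadcasts on a connected graph $G$ is $n-1+\gamma_w(G)$. One broadcast per agent suffices only if some agent is adjacent to all the others.

(iii) \emph{Directed links.} Reversing a directed cycle of point-to-point channels never affects existence. Hence a method can exist where the channels do not allow gathering at one agent and sending the result back within an iteration.

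(iv) \emph{Bandwidth.} If vectors can be subdivided, the feasible rational bandwidths are the rational points of a polyhedron, and membership can be tested in polynomial time. For indivisible vectors, existence is NP-hard to decide under Turing reductions.

The construction uses several known ideas. Its underlying iteration is Spingarn's method \cite{Sp}. Van Scoy and Lessard \cite{VL} identified second-order consensus estimators as the building block of linear distributed gradient methods, and we build such an estimator under the channel constraints. Lemma~\ref{l_filter} is a variant of decentralized pole assignment \cite{WD,CM}, and the convergence proof uses a perturbed iterate as in \cite{Mania}.

\subsection{Notations and assumptions}
We follow \cite{BC} for monotone operator theory and write $J_A=(I+A)^{-1}$. Throughout, $\cH=\cK^p$, where $\cK\ne\{0\}$ is a real Hilbert space and $p\ge1$. Elements of $\cH$ are \emph{vectors} and elements of $\cK$ are \emph{packets}. The case $p=1$ is the usual model of \cite{Ryu,MT}; larger $p$ allows a method to cut vectors into pieces and mix them.

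Real matrices act on tuples of packets by linear combination. The set of agents is $V=\{1,\dots,n\}$, and $A=A_1\times\dots\times A_n$. For $b\in\cH^n$ we put $\bar b=\frac1n\sum_ib_i$ and $\Pi b=(\bar b,\dots,\bar b)$.

\section{Splitting over a network}

\subsection{The model}
A \emph{network} is a finite set $E$ of channels. Each channel $e$ has one sender and a nonempty set of other agents as receivers. The set consisting of the sender and the receivers is denoted by $V_e$. Parallel channels are allowed. If every channel has one receiver, the network is \emph{point to point}, and we view it as a directed multigraph.

\begin{definition}\label{d_split}
In a \emph{splitting over $E$}, agent $i$ stores a state $z_i\in\cK^{d_i}$, with $d_i$ finite. An iteration executes a fixed finite list of instructions of the following kinds:
\begin{itemize}
\item an agent forms a real linear combination of packets that it holds;
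\item agent $i$ applies $J_{\gamma A_i}$, for some $\gamma>0$, to $p$ packets that it holds;
\item the sender of a channel passes one packet to all its receivers.
\end{itemize}
Each channel is used at most once. At the end, each agent selects from its packets a new state and an estimate $x_i\in\cH$. The instructions and their coefficients may depend on the whole network, but not on $A$ or on the iteration number.
\end{definition}

A splitting defines an iteration $z^{k+1}=T_Az^k$ with estimates $x_i^k$. We call it \emph{unconditionally convergent} if, whenever \eqref{p} has a solution and for every $z^0$, the states converge weakly to a fixed point of $T_A$ and the estimates converge weakly to one common solution of \eqref{p}.

The \emph{averaging problems} are the instances $A_ix=x-b_i$, with $b\in\cH^n$. Their solution is $\bar b$.

\subsection{The tree condition}
For $S\subseteq V$ and $F\subseteq E$, let $F[S]=\{e\in F:V_e\subseteq S\}$. Let $\delta^+(S)$ be the set of channels whose sender is in $S$ and which have a receiver outside $S$. The \emph{tree condition} asks for a set $F\subseteq E$ with $|F|=p(n-1)$ and
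\begin{equation}\label{tree}
p|S|-|\delta^+(S)|\ \le\ |F[S]|\ \le\ p(|S|-1)\qquad\text{for all }\varnothing\ne S\subsetneq V .
\end{equation}
For a point-to-point network and $p=1$, the upper bound says that $F$ is a spanning tree when directions are ignored. The lower bound then says that the forest $(S,F[S])$ has at most $|\delta^+(S)|$ components.

\begin{theorem}\label{t_main}
For every network $E$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] There is a frugal, unconditionally convergent splitting over $E$.
\item[\rm(ii)] There is a splitting over $E$ such that, for every averaging problem and every initial state, the states are bounded and all estimates converge weakly to $\bar b$.
\item[\rm(iii)] The tree condition holds.
\end{enumerate}
In this case, the splitting in {\rm(i)} can be chosen to store at most $8|E|+9pn$ packets in total, to make all transmissions simultaneously, to evaluate all resolvents in parallel, and to satisfy $\|z^{k+1}-z^k\|^2=o(1/k)$ on every solvable instance.
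\end{theorem}

The implication (i)$\Rightarrow$(ii) is immediate. Section~\ref{s_avg} proves (ii)$\Rightarrow$(iii) and converts (iii) into a linear system. Sections~\ref{s_op} and \ref{s_conv} build the splitting from that system.

We will use two other forms of the lower bound in \eqref{tree}. Let $o_F(S)$ count the channels of $F$ whose sender is in $S$, and put $o=o_E$. Since $o_F(S)=|F[S]|+|\delta^+(S)\cap F|$ for every $F\subseteq E$, the lower bound is equivalent to each of
\begin{align}
|(E\setminus F)[S]|+p|S|&\le o(S),\label{hall}\\
o_F(S)+|\delta^+(S)\setminus F|&\ge p|S|.\label{cut}
\end{align}

\section{Averaging systems}\label{s_avg}

\begin{definition}\label{d_avg}
An \emph{averaging system} over $E$ is a real linear system $Mw=Bb$, with data $b\in(\R^p)^n$, in which every unknown and every equation is owned by one agent, and the following hold.
\begin{enumerate}
\item[(a)] The unknowns are a number $m_e$ for each channel, owned by its sender; a block $u_i\in\R^p$ for each agent $i$, owned by $i$; and possibly further \emph{private} unknowns.
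\item[(b)] Each agent owns as many scalar equations as scalar unknowns. The equations of agent $i$ involve only $b_i$, the unknowns that $i$ owns, and the $m_e$ with $i\in V_e$.
\item[(c)] The matrix $M$ is invertible, and for every $b$ the solution has $u_1=\dots=u_n=\bar b$.
\end{enumerate}
\end{definition}

The directions of the channels enter only through the count in (b).

\subsection{From a splitting to a linear system}
The fixed-point equations of a splitting can be singular. Boundedness lets us remove the singularity without disturbing the count.

\begin{proposition}\label{p_reduce}
If Theorem~\ref{t_main}{\rm(ii)} holds, then there is an averaging system over $E$.
\end{proposition}

\begin{proof}
On an averaging problem, $J_{\gamma A_i}v=(v+\gamma b_i)/(1+\gamma)$. So every packet of agent $i$ is a fixed linear combination of the packets in $z_i$ and $b_i$ and the packets that $i$ has received so far. By restricting all packets to a line in $\cK$, we may take $\cK=\R$. The iteration then reads $z^{k+1}=Pz^k+Rb$ with real matrices $P$ and $R$.

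Since orbits are bounded,
\[
(I-P)\,\frac1k\sum_{j=0}^{k-1}z^j-Rb=\frac{z^0-z^k}{k}\longrightarrow0 .
\]
Hence $Rb$ lies in the range of $I-P$ for every $b$. Taking $b=0$ shows that the powers of $P$ are bounded, so $P$ has no nontrivial Jordan block for the eigenvalue $1$. The rank $d$ of $I-P$ therefore equals the number of its nonzero eigenvalues, counted with multiplicity. The sum of its principal minors of order $d$ is the product of these eigenvalues. Thus $(I-P)_{\cI\cI}$ is invertible for some set $\cI$ of $d$ coordinates. The columns indexed by $\cI$ span the range of $I-P$, so for every $b$ there is a fixed point supported on $\cI$.

Set the state coordinates outside $\cI$ to zero, and take those in $\cI$ as private unknowns. Agent $i$ is given the following equations:
\begin{itemize}
\item each of its state coordinates in $\cI$ equals its updated value;
\item each $m_e$ that it sends equals the packet it computes for $e$, or zero if $e$ is unused;
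\item $u_i$ equals its estimate.
\end{itemize}
Properties (a) and (b) hold. Eliminating $m$ and $u$ in the order of the instructions leaves $(I-P)_{\cI\cI}z_\cI=(Rb)_\cI$. So the system is invertible, and its solution is the fixed point supported on $\cI$. The orbit that starts at this fixed point has constant estimates, which must equal $\bar b$. This proves (c).
\end{proof}

\subsection{Necessity of the tree condition}

\begin{proposition}\label{p_nec}
If there is an averaging system over $E$, then the tree condition holds.
\end{proposition}

\begin{proof}
\emph{Step 1: a conservation law.} As $M$ is invertible, there is a matrix $\Lambda$ with $p$ rows such that $\Lambda Mw=\sum_iu_i$ for all $w$. By (c), $\Lambda Bb=\sum_ib_i$ for all $b$. Write $\Lambda=\sum_i\Lambda_i$, where $\Lambda_i$ retains the columns corresponding to the equations of agent $i$. The variables $u_i$, $b_i$ and the private unknowns of $i$ occur only in those equations. Comparing coefficients gives
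\[
\Lambda_iMw=u_i+\kappa_im,\qquad \Lambda_iBb=b_i,\qquad \sum_i\kappa_i=0,
\]
where $\kappa_i\in\R^{p\times E}$, and column $e$ of $\kappa_i$ vanishes unless $i\in V_e$. In particular, $\kappa=(\kappa_i)_{i\in V}$ maps $\R^E$ into
\[
Z=\Big\{b\in(\R^p)^n:\ \sum_ib_i=0\Big\},\qquad \dim Z=p(n-1).
\]

\emph{Step 2: the choice of $F$.} For $b\in Z$, let $\mu b\in\R^E$ be the $m$-part of the solution. This solution has $u=0$, so Step 1 gives $\kappa\mu=I_Z$. Fix a basis of $Z$. By the Cauchy--Binet formula there is $F\subseteq E$ with $|F|=p(n-1)$ such that the columns of $\kappa$ indexed by $F$ are independent and the map $b\mapsto(\mu b)_F$ is injective on $Z$.

\emph{Step 3: the upper bound.} The columns of $\kappa$ indexed by $F[S]$ lie in the subspace of $Z$ supported on $S$. It has dimension $p(|S|-1)$, so $|F[S]|\le p(|S|-1)$.

\emph{Step 4: the lower bound.} Let $\varnothing\ne S\subsetneq V$, and let $\pi$ be the number of private unknowns owned by agents in $S$. Consider the pairs $(w,b)$ in which only the following coordinates may be nonzero: these $\pi$ private unknowns, the blocks $u_i$ and $b_i$ for $i\in S$, and the $m_e$ for $e\in(E\setminus F)[S]$. They form a space of dimension
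\[
\pi+2p|S|+|(E\setminus F)[S]| .
\]
Every such pair satisfies the equations of the agents outside $S$. Suppose that it also satisfies the $\pi+p|S|+o(S)$ equations of the agents in $S$. An agent $j\notin S$ has $u_j=0$, so $b\in Z$ by (c). Then $(\mu b)_F=m_F=0$ gives $b=0$, and hence $w=0$. The dimension is therefore at most $\pi+p|S|+o(S)$. This is \eqref{hall}.
\end{proof}

\begin{remark}\label{r_scope}
(i) The proofs still apply if forward evaluations of $A_i$ are allowed, since these are also linear in the argument and $b_i$ on averaging problems.

(ii) Smooth nonlinear methods obey the same condition at a nondegenerate fixed point. Let $\cK=\R$, and let agent $i$ apply fixed $C^1$ functions of its packets and of $b_i$. Suppose that, for some $b$, there is a fixed point at which $1$ is not an eigenvalue of the Jacobian with respect to the state. Suppose also that the fixed points given by the implicit function theorem for nearby data deliver the mean to every agent. Then the linearized fixed-point equations form an averaging system, and \eqref{tree} follows.

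(iii) The quantifier over initial states is essential. On a directed ring, let $W$ be the average of the identity and the cyclic shift. The iteration $z^+=W(z+b)-b$, with estimates $z+b$, sends $n$ vectors. Its estimates converge to $\bar b$ exactly when $\sum_iz_i^0=0$.
\end{remark}

\subsection{From the tree condition to a linear system}
We use the following standard observation \cite{Ed}. If the permitted entries of a square matrix contain a perfect matching between rows and columns, then its determinant is a nonzero polynomial in those entries. Finitely many nonzero polynomials can be made nonzero simultaneously.

\begin{proposition}\label{p_suff}
If the tree condition holds, then there is an averaging system over $E$ without private unknowns.
\end{proposition}

\begin{proof}
We construct two groups of equations.

\emph{Conservation equations.} Consider a matrix $\kappa$ with columns indexed by $F$ and a block $\kappa_i$ of $p$ rows for each agent. Entries in column $e$ of $\kappa_i$ are permitted when $i\in V_e$. Fix $r\in V$ and delete the block $\kappa_r$, which leaves a square matrix. If $\varnothing\ne F'\subseteq F$ and $S=\bigcup_{e\in F'}V_e$, then
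\[
|F'|\le|F[S]|\le p(|S|-1)\le p|S\setminus\{r\}| .
\]
Hall's theorem gives a perfect matching. So we can choose $\kappa$ such that these $n$ square submatrices are all invertible.

The left kernel of $\kappa$ has dimension $p$. Write a basis of it as the rows of $(H_1,\dots,H_n)$, with $p\times p$ blocks. Each $H_r$ is invertible, because a left null vector that vanishes on block $r$ is zero. Replace $\kappa_i$ by $H_i\kappa_i$. Then $\sum_i\kappa_i=0$, and $\kappa$ is a bijection from $\R^F$ onto $Z$. Give agent $i$ the $p$ equations
\begin{equation}\label{kcl}
u_i+\kappa_im_F=b_i .
\end{equation}

\emph{Consensus equations.} Give agent $i$ a further $o(\{i\})$ homogeneous equations, in which $u_i$ and the $m_e$ with $e\notin F$ and $i\in V_e$ are permitted. This makes $|E|$ equations in $|E|+p$ unknowns. Fix $r$ and delete the columns of $u_r$. Take any nonempty set of remaining columns, and let $S$ be the set of agents permitted to use at least one of them. If $S\ne V$, there are at most $|(E\setminus F)[S]|+p|S|\le o(S)$ such columns, by \eqref{hall}. If $S=V$, there are at most $|E|=o(V)$. Hall's theorem again gives a perfect matching, and we choose coefficients that make all $n$ square submatrices invertible.

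The solutions now form a space of dimension $p$, on which each $u_r$ is a linear isomorphism onto $\R^p$. After an invertible change of each variable $u_i$ in this group of equations, the group states exactly that $u_1=\dots=u_n$ and that $m_{E\setminus F}$ is a certain linear function of the common value.

Together the two groups satisfy (a) and (b). Summing \eqref{kcl} forces the common value to be $\bar b$, and then \eqref{kcl} has exactly one solution $m_F$. This proves (c).
\end{proof}

\section{Fixed-point frugal splitting operator}\label{s_op}
Fix the system $Mw=Bb$ of Proposition~\ref{p_suff}. It has size $N=|E|+pn$. Number its equations and unknowns so that equation $l$ and unknown $w_l$ have the same owner. Let $U$ be the coordinate projection $w\mapsto u$, so that $UM^{-1}B=\Pi$.

\subsection{Fixed point iterations}
The owner of $w_l$ can evaluate the $l$th residual of the system. But $M$ need not have any positivity, and the $l$th equation need not even contain $w_l$. The next lemma shows that scalar recurrences with memory solve the system nevertheless. Its proof is in Appendix~\ref{a_filter}.

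\begin{lemma}\label{l_filter}
Let $M$ be an invertible real $N\times N$ matrix. There are real polynomials $\alpha_l,\beta_l$ of degree at most $\omega_l$, for $1\le l\le N$, such that $\sum_l\omega_l\le4N$,
\[
\alpha_l(0)=1,\qquad \beta_l(0)=0,\qquad (1-\lambda)^2\text{ divides }\alpha_l(\lambda),
\]
and the matrices $\alpha=\diag(\alpha_l)$ and $\beta=\diag(\beta_l)$ satisfy $\det\big(\alpha(\lambda)+\beta(\lambda)M\big)\equiv1$.
\end{lemma}

Let $\alpha_{l,j}$ and $\beta_{l,j}$ be the coefficients of $\lambda^j$. For a parameter $\theta>0$, the proposed scheme is
\begin{equation}\label{scheme}
\left\lfloor\ \begin{aligned}
w_l^k&=-\sum_{j=1}^{\omega_l}\big(\alpha_{l,j}w_l^{k-j}+\beta_{l,j}\rho_l^{k-j}\big),&& 1\le l\le N;\\
&\text{each channel $e$ transmits the entry $m_e^k$ of $w^k=(m^k,u^k)$};\\
x_i^k&=J_{A_i}a_i^k,\qquad b_i^k=2x_i^k-a_i^k,&& i\in V;\\
\rho^k&=Mw^k-Bb^k;\\
a_i^{k+1}&=a_i^k+\theta(u_i^k-x_i^k),&& i\in V .
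\end{aligned}\right.
\end{equation}
Agent $i$ stores $a_i$ and, for each index $l$ that it owns, the last $\omega_l$ values of $w_l$ and $\rho_l$. All of these may be initialized arbitrarily. Its estimate is $x_i^k$.

By Definition~\ref{d_avg}(b), the scheme is a splitting over $E$. It is frugal and stores at most $pn+8N=8|E|+9pn$ packets. The transmitted packets and the arguments of the resolvents depend only on stored values. So one communication round suffices, and the resolvents can be evaluated in parallel.

\subsection{Fixed point encoding}
For $a\in\cH^n$, write $x=J_Aa$, $y=a-x\in Ax$ and $b=2x-a$, and define
\begin{equation}\label{Q}
Qa=x-\Pi b=(I-\Pi)x+\Pi y .
\end{equation}
The last two terms are orthogonal. Hence $Qa=0$ exactly when the $x_i$ coincide and $\sum_iy_i=0$. In particular, $Q$ has a zero if and only if \eqref{p} has a solution. Moreover,
\begin{equation}\label{refl}
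a-2Qa=(2\Pi-I)b .
\end{equation}
The map $a\mapsto b$ is nonexpansive and $2\Pi-I$ is an isometric involution, so $Q$ is firmly nonexpansive. We write $q^k=Qa^k$.

By Lemma~\ref{l_filter}, $\Phi=\alpha+\beta M$ has a polynomial inverse, and there is a polynomial matrix $\Gamma(\lambda)=\sum_j\Gamma_j\lambda^j$ with
\[
(1-\lambda)^2\,\Gamma(\lambda)=-\Phi(\lambda)^{-1}\alpha(\lambda)M^{-1}B .
\]
Put $k_0=\max_l\omega_l+\deg\Phi^{-1}$ and $C=\sum_j\|\Gamma_j\|$. Since $\deg\Gamma\le k_0-2$, we can define
\begin{equation}\label{eta}
\eta^k=\sum_j\Gamma_j\,(b^{k-j}-b^{k-j-1}),\qquad k\ge k_0-1 .
\end{equation}

\begin{proposition}\label{p_enc}
{\rm(i)} Every orbit of \eqref{scheme} satisfies, for $k\ge k_0$,
\begin{gather}
w^k=M^{-1}Bb^k+\eta^k-\eta^{k-1},\qquad \rho^k=M(\eta^k-\eta^{k-1}),\label{track}\\
a^{k+1}=a^k-\theta q^k+\theta U(\eta^k-\eta^{k-1}).\label{km}
\end{gather}
{\rm(ii)} A state is a fixed point if and only if $Qa=0$, all stored values of $w$ are given by $M^{-1}Bb$, and all stored values of $\rho$ vanish. At a fixed point, the estimates coincide and solve \eqref{p}.
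\end{proposition}

\begin{proof}
(i) Let $\lambda$ act on sequences as the delay by one step. For $k\ge0$ put $\varepsilon^k=w^k-M^{-1}Bb^k$, so that $\rho^k=M\varepsilon^k$. The first line of \eqref{scheme} reads $\alpha(\lambda)w^k+\beta(\lambda)\rho^k=0$. For $k\ge\max_l\omega_l$ it becomes
\[
\Phi(\lambda)\varepsilon^k=-\alpha(\lambda)M^{-1}Bb^k .
\]
Applying $\Phi(\lambda)^{-1}$ gives $\varepsilon^k=(1-\lambda)^2\Gamma(\lambda)b^k=\eta^k-\eta^{k-1}$ for $k\ge k_0$. This proves \eqref{track}, and \eqref{km} follows from $u^k=\Pi b^k+U\varepsilon^k$.

(ii) On a constant orbit $\eta^k=0$, so (i) gives the stated conditions. Conversely, a state that satisfies them is fixed, because $\alpha_l(0)=1$, $\alpha_l(1)=0$ and $u=\Pi b=x$. The last assertion follows from \eqref{Q}.
\end{proof}

\section{Convergence analysis}\label{s_conv}
Equation \eqref{km} is a Krasnosel'ski\u{\i}--Mann iteration with an error term. The two factors $1-\lambda$ in $\alpha$ have separate roles. One makes the error a difference, which can be absorbed into the iterate. The other makes $\eta$ depend only on the increments of $b$, which the iteration itself controls.

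\subsection{Basic ingredients}
The first ingredient is standard in the analysis of shadow sequences; compare \cite{Sv,BC}.

\begin{fact}\label{f_closed}
Let $y^k\in Ax^k$, $x^k\weak x$ and $y^k\weak y$. If $(I-\Pi)x^k\to0$ and $\Pi y^k\to0$, then $y\in Ax$.
\end{fact}

\begin{proof}
We have $\langle x^k,y^k\rangle=\langle(I-\Pi)x^k,y^k\rangle+\langle x^k,\Pi y^k\rangle\to0$. Also $\langle x,y\rangle=0$, since $x=\Pi x$ and $\Pi y=0$. For any $y'\in Ax'$, passing to the limit in $\langle x^k-x',y^k-y'\rangle\ge0$ therefore gives $\langle x-x',y-y'\rangle\ge0$. Maximality of $A$ concludes the proof.
\end{proof}

The second is the key estimate, proved in Appendix~\ref{a_stab}. For two orbits with the same $A$, the symbol $\Delta$ denotes the difference of corresponding quantities.

\begin{lemma}\label{l_stab}
Let $0<\theta\le(2+128C^2)^{-1}$. There is a constant $L$, independent of $A$, such that any two orbits of \eqref{scheme} satisfy
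\[
\sup_{k\ge0}\|\Delta z^k\|^2+\sum_{k\ge k_0}\big(\|\Delta q^k\|^2+\|\Delta\eta^{k-1}\|^2\big)\le L\|\Delta z^0\|^2 .
\]
Moreover, the sequence $\|\Delta a^k\|$ converges.
\end{lemma}

\subsection{Convergence results}

\begin{theorem}\label{t_conv}
Let $0<\theta\le(2+128C^2)^{-1}$. Then \eqref{scheme} is unconditionally convergent. If \eqref{p} has a solution, every orbit satisfies $\|z^{k+1}-z^k\|^2=o(1/k)$.
\end{theorem}

\begin{proof}
Let $a^\star$ be any zero of $Q$. Apply Lemma~\ref{l_stab} to the given orbit and the constant orbit associated with $a^\star$ by Proposition~\ref{p_enc}(ii). We find that $(q^k)$ and $(\eta^k)$ are square summable, and that $\|a^k-a^\star\|$ converges. By the demiclosedness principle, every weak cluster point of $(a^k)$ is a zero of $Q$. Opial's lemma gives $a^k\weak a^\infty$ with $Qa^\infty=0$.

The sequence $(x^k)$ is bounded. By \eqref{Q}, $(I-\Pi)x^k\to0$ and $\Pi(a^k-x^k)\to0$. Fact~\ref{f_closed} shows that each weak cluster point $x$ of $(x^k)$ satisfies $a^\infty-x\in Ax$. Hence $x^k\weak J_Aa^\infty$, whose components coincide and solve \eqref{p}. It follows that $b^k\weak2J_Aa^\infty-a^\infty$. By \eqref{track}, the whole state converges weakly to the fixed point associated with $a^\infty$.

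The increments of $a^k$ are square summable by \eqref{km}. So are those of $b^k$, by nonexpansiveness, and those of $w^k$ and $\rho^k$, by \eqref{track}. Thus $\sum_k\|z^{k+1}-z^k\|^2<\infty$. Applying Lemma~\ref{l_stab} to the orbits starting at $z^j$ and $z^{j+1}$ gives $\|z^{k+1}-z^k\|^2\le L\|z^{j+1}-z^j\|^2$ for $j\le k$. Therefore
\[
\frac k2\,\|z^{k+1}-z^k\|^2\le L\sum_{j=\lceil k/2\rceil}^{k}\|z^{j+1}-z^j\|^2\longrightarrow0 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_main}]
Weakly convergent sequences are bounded, so (i) implies (ii). Propositions~\ref{p_reduce} and \ref{p_nec} show that (ii) implies (iii). Under (iii), Proposition~\ref{p_suff} and Lemma~\ref{l_filter} provide the scheme \eqref{scheme}, and Theorem~\ref{t_conv} gives (i) and the rate. The remaining properties were noted after \eqref{scheme}.
\end{proof}

\section{Applications}\label{s_app}
We call a network \emph{feasible} if it satisfies the equivalent conditions of Theorem~\ref{t_main}.

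\subsection{Minimal communication}
Let $S_1,\dots,S_s$ be a partition of $V$ with $s\ge2$. Adding \eqref{cut} for the sets $V\setminus S_j$ gives
\begin{equation}\label{part}
\sum_{j=1}^s|\delta^+(V\setminus S_j)\setminus F|\ \ge\ p(s-1)n-(s-1)|F|\ =\ p(s-1).
\end{equation}

To attain the resulting bounds we use a known method, the graph Douglas--Rachford scheme of \cite{BCN} on an arbitrarily oriented spanning tree. If $\deg_i$ is the degree of $i$ in the tree and the sums run over its arcs, the scheme reads
\begin{equation}\label{treeDR}
x_i=J_{A_i/\deg_i}\Big(\frac1{\deg_i}\Big[\sum_{(i,j)}z_{ij}+\sum_{(h,i)}(2x_h-z_{hi})\Big]\Big),\qquad z_{ij}^+=z_{ij}+x_j-x_i .
\end{equation}
When all arcs point away from a root, this is the pure resolvent scheme of \cite{XZ} with unit parameters. It is frugal and stores $n-1$ vectors.

We recall why \eqref{treeDR} is unconditionally convergent. We have
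\[
y_i:=\sum_{(i,j)}(z_{ij}-x_i)+\sum_{(h,i)}(2x_h-z_{hi}-x_i)\in A_ix_i,\qquad \sum_iy_i=\sum_{(i,j)}(x_i-x_j).
\]
So fixed points give solutions. Every solution gives a fixed point, since a family $(y_i)$ with zero sum is the divergence of a flow on the tree. Monotonicity yields
\[
0\le\sum_i\langle\Delta x_i,\Delta y_i\rangle=\sum_{(i,j)}\Big(\langle\Delta z_{ij},\Delta x_i-\Delta x_j\rangle-\|\Delta x_i-\Delta x_j\|^2\Big).
\]
Hence the iteration is firmly nonexpansive, and $z^k$ converges weakly to a fixed point $z^\star$ with $z^{k+1}-z^k\to0$. By Fact~\ref{f_closed}, every weak cluster point of the bounded sequence $(x^k)$ satisfies the first part of \eqref{treeDR} at $z^\star$, and this determines it uniquely.

\begin{corollary}\label{c_p2p}
Let $p\ge1$.

{\rm(i)} A feasible point-to-point network has at least $2p(n-1)$ channels. Thus the least traffic is $2(n-1)$ vectors per iteration, and \eqref{treeDR} attains it.

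{\rm(ii)} Let each edge of an undirected multigraph $G$ provide $p$ point-to-point channels, whose directions can be chosen freely. Some choice is feasible if and only if $G$ has two edge-disjoint spanning trees.
\end{corollary}

\begin{proof}
In a feasible point-to-point network, \eqref{part} says that at least $p(s-1)$ channels outside $F$ join different parts. By the upper bound in \eqref{tree}, so do at least $p(n-1)-\sum_jp(|S_j|-1)=p(s-1)$ channels of $F$.

(i) Take the partition into singletons. To run \eqref{treeDR}, store $z_{ij}$ at $j$, send it to $i$, and send $x_i$ back.

(ii) If a choice is feasible, every partition into $s$ parts is crossed by at least $2(s-1)$ edges of $G$. By the theorem of Tutte and Nash-Williams \cite{Tu,NW}, this is equivalent to the existence of two edge-disjoint spanning trees. Conversely, direct one tree toward a root $r$ and the other away from it, and let $F$ consist of the channels of the first. If $r\notin S$, then $o_F(S)=p|S|$. If $r\in S\ne V$, then $o_F(S)=p(|S|-1)$ and at least $p$ channels of the second tree leave $S$. So \eqref{cut} holds. The upper bound in \eqref{tree} holds because $F$ consists of $p$ copies of a tree.
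\end{proof}

Next, let $G$ be a connected undirected graph on $V$, in which each transmission is a \emph{broadcast} received by all neighbors of the sender. The weakly connected domination number $\gamma_w(G)$ \cite{Du} is the least size of a set $D\subseteq V$ such that the edges with an endpoint in $D$ form a connected spanning subgraph.

\begin{corollary}\label{c_bc}
Let $p=1$. The least number of broadcasts per iteration of an unconditionally convergent splitting on $G$ is $n-1+\gamma_w(G)$. It is attained by a frugal method with lifting $n-1$. One broadcast per agent suffices if and only if some agent is adjacent to all the others.
\end{corollary}

\begin{proof}
Regard each broadcast as a channel, take $F$ from the tree condition, and let $D$ be the set of senders of the channels outside $F$. By \eqref{part} with $s=2$, every cut of $G$ contains an edge with an endpoint in $D$. Hence $|E|\ge|F|+|D|\ge n-1+\gamma_w(G)$.

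Conversely, take an optimal $D$ and a spanning tree each of whose edges meets $D$. Orient the tree so that every tail lies in $D$, and run \eqref{treeDR}. Each $i\in D$ broadcasts $x_i$, and for each arc $(i,j)$ agent $j$ broadcasts $z_{ij}$.

Finally, $\gamma_w(G)=1$ exactly when some agent is adjacent to all the others. The tree is then a star, and each agent broadcasts once.
\end{proof}

For example, a path on $n\ge3$ vertices needs exactly $n-1+\lfloor n/2\rfloor$ broadcasts. The same implementation with all arcs pointing away from a root uses at least $2n-3$. By Theorem~\ref{t_main}(ii), the lower bound also holds for methods that only compute means with bounded states from every start. On a graph without a vertex adjacent to all others, the trade-off noted in \cite{RFL} therefore applies to every method of Definition~\ref{d_split} with $p=1$ and one broadcast per agent, however its coefficients are adapted to the graph.

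\subsection{Directed networks}
The direct way to compute a sum is to gather it at a root and send it back. With $p=1$, this uses a \emph{branching pair}: two arc-disjoint spanning trees, one directed toward a root and one directed away from the same root.

\begin{corollary}\label{c_rev}
Let $E$ be point to point. Reversing a directed cycle does not affect feasibility. If $p=1$, then $E$ is feasible if and only if it contains a branching pair after some arc-disjoint directed cycles are reversed.
\end{corollary}

\begin{proof}
A directed cycle enters and leaves each set $S$ equally often. Its reversal therefore changes neither $|\delta^+(S)|$ nor $|F[S]|$. A network with a branching pair is feasible, as shown in the proof of Corollary~\ref{c_p2p}(ii).

Conversely, let $F$ satisfy \eqref{tree} with $p=1$, and fix $r$. The two perfect matchings in the proof of Proposition~\ref{p_suff} assign every channel to one of its endpoints. Make that endpoint the new sender. Each $i\ne r$ receives one channel of $F$ and $o(\{i\})-1$ others, because one of its consensus equations is matched to $u_i$. Agent $r$ receives $o(\{r\})$ channels, none of them in $F$.

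All out-degrees are preserved, so the reversed arcs decompose into directed cycles, and \eqref{tree} still holds with the same $F$. The tree $F$ now points toward $r$. For $r\in S\ne V$, inequality \eqref{cut} gives an arc outside $F$ that leaves $S$. So $E\setminus F$ contains a spanning tree directed away from $r$.
\end{proof}

\begin{example}
Let $p=1$. Take five agents $0,1,2,1',2'$ and the eight channels
\[
0\rightrightarrows1\to2\to0,\qquad 0\rightrightarrows1'\to2'\to0,
\]
where a double arrow denotes two parallel channels. The arc $1\to2$ is the only one leaving $1$ and the only one entering $2$. So the root of a branching pair would have to be $1$ or $2$, and likewise $1'$ or $2'$. No branching pair exists.

After reversing one cycle $0\to1'\to2'\to0$, the path $2'\to1'\to0\to1\to2$ and the remaining four arcs form a branching pair with root $2$. The original network is therefore feasible, and it has the minimal number $2(n-1)$ of channels.
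\end{example}

\subsection{The bandwidth region}
Suppose that the elements of $E$ are links with rational bandwidths $c_e\ge0$, measured in vectors per iteration. Call $c$ \emph{achievable} if, for some $p$, every $pc_e$ is an integer and replacing each link $e$ by $pc_e$ channels gives a feasible network. For $E'\subseteq E$, write $c(E')=\sum_{e\in E'}c_e$.

\begin{corollary}\label{c_lp}
{\rm(i)} The vector $c$ is achievable if and only if there is $f\in\R^E$ with $0\le f\le c$, $f(E)=n-1$ and
\[
|S|-c(\delta^+(S))\le f(E[S])\le|S|-1\qquad\text{for all }\varnothing\ne S\subsetneq V .
\]
This can be decided in polynomial time.

{\rm(ii)} For $p=1$, deciding feasibility of a point-to-point network is NP-hard under Turing reductions.
\end{corollary}

\begin{proof}
(i) Given $F$, let $pf_e$ be the number of its channels on link $e$. Conversely, a nonempty rational polytope has a rational point, and a common denominator $p$ of $f$ and $c$ turns that point into a set $F$.

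The indicator of $V_e\subseteq S$ is supermodular in $S$. So, for $0\le f\le c$, the slack of each of the two displayed inequalities is submodular in $S$: up to a modular function and a constant, the slacks are $-(c-f)(E[S])$ and $-f(E[S])$. Separation reduces to submodular minimization, with one agent forced into $S$ and one forced out. The ellipsoid method then decides nonemptiness in polynomial time \cite{GLS}.

(ii) Consider networks with exactly $2(n-1)$ arcs. If the arcs form a branching pair, each in-degree equals the degree in the tree directed toward the root. By Corollary~\ref{c_rev}, such a network is feasible exactly when its underlying edges split into two spanning trees, one of which has the in-degrees as its degrees.

Take a $4$-regular graph, split one vertex into two vertices of degree two, and orient the result with equal in- and out-degrees. This network has $2(n-1)$ arcs, where $n$ is its number of vertices. It is feasible exactly when its edges split into two Hamiltonian paths between the new vertices. Trying the three ways to split the vertex decides whether the original graph is a union of two Hamiltonian cycles, which is an NP-complete problem \cite{Pe}.
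\end{proof}

For instance, a directed ring with a common rational bandwidth $c$ is achievable exactly when $c\ge2-2/n$. Necessity follows from Corollary~\ref{c_p2p}(i), and $f_e=1-1/n$ gives sufficiency.

\section{Further discussions}
Theorem~\ref{t_main} counts communication per application of the fixed-point operator, in the same way that lifting counts memory. It does not bound the total communication needed to reach a given accuracy. A method whose instructions are periodic is covered by treating one period as one iteration, with the channels repeated accordingly.

The general scheme \eqref{scheme} establishes existence. Its coefficients are designed from the whole network, and we have no useful bound on $C$, so the admissible $\theta$ may be very small. It remains to determine how the best convergence rate depends on the slack in \eqref{tree}, and which feasible networks also allow lifting $n-1$.

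Finally, every agent in our model holds an operator and obtains the solution. If some agents only relay messages, Step 2 in the proof of Proposition~\ref{p_nec} no longer yields a spanning structure. We do not know the characterization in that case.

\appendix

\section{Proof of Lemma~\ref{l_filter}}\label{a_filter}
\begin{proof}
Let $\varphi(t)=\det(I+\diag(t)M)$ for $t=(t_1,\dots,t_N)$. This polynomial has degree one in each variable, constant term $1$, and coefficient $\det M\ne0$ at $t_1\cdots t_N$. Factor it over $\R$ into irreducible polynomials with constant term $1$. Degrees in each variable add, so every variable occurs in exactly one factor. In each factor, the product of all its variables has a nonzero coefficient. As rational functions,
\[
\det(\alpha+\beta M)=\alpha_1\cdots\alpha_N\,\varphi(\beta_1/\alpha_1,\dots,\beta_N/\alpha_N).
\]
It therefore suffices to treat one irreducible factor $\psi$, say in the variables $t_1,\dots,t_\nu$. We find polynomials with the required properties, with $\omega_1+\dots+\omega_\nu\le4\nu$, such that
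\begin{equation}\label{factor}
\alpha_1\cdots\alpha_\nu\,\psi(\beta_1/\alpha_1,\dots,\beta_\nu/\alpha_\nu)=1 .
\end{equation}

Write $\psi=g+t_1h$ with $g,h\in\R[t_2,\dots,t_\nu]$. Then $g(0)=1$, the coefficient $h_*$ of $t_2\cdots t_\nu$ in $h$ is nonzero, and $g,h$ are coprime because $\psi$ is irreducible. When $\nu=1$, both are nonzero constants.

Let $\tau$ and $\sigma=(\sigma_2,\dots,\sigma_\nu)$ be indeterminates. The substitution $\sigma\mapsto\tau\sigma$ is an automorphism of $\R(\tau)[\sigma]$. Hence a common factor of $g(\tau\sigma)$ and $h(\tau\sigma)$ in $\R[\tau,\sigma]$ depends only on $\tau$. Setting $\sigma=0$ shows that it divides $1$. By Gauss's lemma, the two polynomials are coprime in $\R(\sigma)[\tau]$ and satisfy a B\'ezout identity there. Fix nonzero real numbers $\sigma_2,\dots,\sigma_\nu$ at which no denominator of that identity vanishes. Then $g(\tau\sigma)$ and $h(\tau\sigma)$ have no common complex root $\tau$.

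For $2\le l\le\nu$, put $\alpha_l=(1-\lambda)^2$, $\beta_l=\sigma_l\lambda$ and $\omega_l=2$. Define
\[
\hat g(\lambda)=(1-\lambda)^{2\nu-2}\,g\Big(\frac{\lambda\sigma}{(1-\lambda)^2}\Big),\qquad
\hat h(\lambda)=(1-\lambda)^{2\nu-2}\,h\Big(\frac{\lambda\sigma}{(1-\lambda)^2}\Big).
\]
These are polynomials of degree at most $2\nu-2$, with $\hat g(0)=1$ and $\hat h(1)=h_*\sigma_2\cdots\sigma_\nu\ne0$. The polynomials $(1-\lambda)^2\hat g$ and $\lambda\hat h$ have no common root: these two values exclude $\lambda=0$ and $\lambda=1$, and the choice of $\sigma$ excludes every other $\lambda$. So there are real polynomials $\tilde\alpha$ and $\tilde\beta$, of degrees at most $2\nu-2$ and $2\nu-1$, such that
\[
\tilde\alpha\,(1-\lambda)^2\hat g+\tilde\beta\,\lambda\hat h=1 .
\]
Put $\alpha_1=(1-\lambda)^2\tilde\alpha$, $\beta_1=\lambda\tilde\beta$ and $\omega_1=2\nu$. Evaluation at $0$ gives $\alpha_1(0)=1$. The last identity is \eqref{factor}, and $\omega_1+\dots+\omega_\nu=4\nu-2$.
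\end{proof}

\section{Proof of Lemma~\ref{l_stab}}\label{a_stab}
\begin{proof}
Put $\delta=\|\Delta z^0\|$. The constants $c_1,c_2,c_3$ below do not depend on $A$, on the orbits or on $K$. Resolvents are nonexpansive and all other operations are linear, so every difference with index at most $k_0$ is bounded by a constant multiple of $\delta$. The hypothesis implies $\theta\le\frac12$ and $4C\theta\le1$. For $K\ge k_0$, let
\[
X_K=\Big(\sum_{k=k_0}^K\|\Delta q^k\|^2\Big)^{1/2},\qquad
Y_K=\Big(\sum_{k=k_0-1}^K\|\Delta\eta^k\|^2\Big)^{1/2}.
\]

\emph{Step 1: the tracking error.} By \eqref{refl} and \eqref{km}, every orbit satisfies, for $k\ge k_0+1$,
\[
b^k-b^{k-1}=(2\Pi-I)\big[(2-\theta)q^{k-1}-2q^k+\theta U(\eta^{k-1}-\eta^{k-2})\big].
\]
This identity is linear, so it also holds for the differences. Young's convolution inequality applied to \eqref{eta} gives
\[
Y_K\le C\Big(\sum_{k=1}^K\|\Delta b^k-\Delta b^{k-1}\|^2\Big)^{1/2}\le c_1\delta+4CX_K+2C\theta Y_K .
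\]
Since $2C\theta\le\frac12$, we obtain $Y_K\le2c_1\delta+8CX_K$, and hence
\begin{equation}\label{Y}
Y_K^2\le8c_1^2\delta^2+128C^2X_K^2 .
\end{equation}

\emph{Step 2: the perturbed iterate.} For $k\ge k_0$, put $v^k=a^k-\theta U\eta^{k-1}$. Then \eqref{km} becomes $v^{k+1}=v^k-\theta q^k$. Firm nonexpansiveness of $Q$ gives $\langle\Delta a^k,\Delta q^k\rangle\ge\|\Delta q^k\|^2$. Therefore
\begin{align}
\|\Delta v^{k+1}\|^2
&\le\|\Delta v^k\|^2-(2\theta-\theta^2)\|\Delta q^k\|^2+2\theta^2\|\Delta\eta^{k-1}\|\,\|\Delta q^k\|\notag\\
&\le\|\Delta v^k\|^2-2\theta(1-\theta)\|\Delta q^k\|^2+\theta^2\|\Delta\eta^{k-1}\|^2 .\label{fejer}
\end{align}
Summing from $k_0$ to $K$ and using \eqref{Y} yields
\[
\|\Delta v^{K+1}\|^2+\theta\big[2-\theta(2+128C^2)\big]X_K^2\le c_2\delta^2 .
\]
The bracket is at least $1$. Together with \eqref{Y}, this bounds $\|\Delta v^{K+1}\|$, $X_K$ and $Y_K$ by $c_3\delta$, uniformly in $K$.

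\emph{Step 3: the full state.} We have $\Delta a^k=\Delta v^k+\theta U\Delta\eta^{k-1}$ and $\|\Delta b^k\|\le\|\Delta a^k\|$. With \eqref{track}, this bounds every component of $\Delta z^k$ by a constant multiple of $\delta$, which proves the stated inequality. Finally, the last term in \eqref{fejer} is summable, so $\|\Delta v^k\|$ converges. Since $\Delta\eta^k\to0$, the sequence $\|\Delta a^k\|$ converges as well.
\end{proof}

\end{document}
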